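# Weakest permutation-invariant row conditions for P-matrices and error bounds for linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Strict diagonal dominance with positive diagonal and the definition of a $B_\pi^R$-matrix both guarantee a positive determinant by testing each row separately. For every order $n$, we find all the weakest open tests of this kind that are invariant under simultaneous permutations of rows and columns. Those that guarantee a P-matrix form a simplex of dimension $\lfloor (n-1)/2\rfloor$. We also find all the sequences of such tests, one for each order, that are closed under taking principal submatrices. They correspond bijectively to the probability distributions on $(0,1)$ that are symmetric about $1/2$ and for which the logarithm of the variable has a log-concave law. Diagonal dominance corresponds to the point mass and B-matrices to the uniform distribution. As an application, $O(n^2\log n)$ operations suffice to decide whether a matrix passes any permutation-invariant open row test for P-matrices and, if so, to compute an error bound for its linear complementarity problems (LCPs).

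**Keywords** P-matrices, Diagonal dominance, $B_\pi^R$-matrices, Linear complementarity problems, Error bounds, Log-concave measures

**Mathematics Subject Classification** 15B48 · 15A15 · 90C33 · 44A60

## 1 Introduction

An LCP has a unique solution for every right-hand side exactly when its matrix is a P-matrix [5]. Recognizing P-matrices is coNP-complete [6], and so computable error bounds have been developed one subclass at a time. Examples are B-matrices [9, 15] and $B_\pi^R$-matrices [8, 10, 13, 14]. In these two classes, as in diagonal dominance, each row is tested without looking at the others. This paper asks which other tests of this kind exist and cannot be relaxed.

Hoffman [11] derived nonsingularity criteria from systems of linear inequalities on the rows. Carnicer, Goodman and Peña [3] studied the weakest linear row conditions for a positive determinant. They showed that diagonal dominance and the B-matrix condition are both weakest, and they gave a complete classification for $n=3$. Orera and Peña [14] proved that $B_\pi^R$-matrices have positive determinant whatever the signs of $\pi$, although they need not be P-matrices. We know of no earlier classification for general $n$.

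We give one under the assumption that the test does not depend on the numbering of the indices. Linearity is not assumed. Theorem 2 shows that each weakest test of this kind for P-matrices has the following form: every row sum is positive, and the $k$ largest off-diagonal entries of the row add up to less than $t_k$ times that sum. The possible thresholds are those with
$$t_k+t_{n-k}=1,\qquad \frac{t_1}{1}\ge\frac{t_2}{2}\ge\dots\ge\frac{t_{n-1}}{n-1}\ge 0. \tag{1}$$
The choices $t_k=1/2$ and $t_k=k/n$ give diagonal dominance and B-matrices. For $n\ge5$ there are tests that no change of basis reduces to either of these.

Both classical classes are also closed under taking principal submatrices. Theorem 3 shows that the sequences of weakest permutation-invariant tests with this property are exactly those given by
$$t_{n,k}=\frac{\int\theta^{k}(1-\theta)^{n-k-1}\,d\nu(\theta)}{\int\theta^{k-1}(1-\theta)^{n-k-1}\,d\nu(\theta)}, \tag{2}$$
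where $\nu$ is a probability measure on $(0,1)$, symmetric about $1/2$, under which $\log\theta$ has a log-concave law. Among these sequences, only the B-matrices are defined by polynomially many linear inequalities, and only diagonal dominance is closed under Schur complements. We do not classify the tests that lack permutation invariance (see Remark 1).

Section 2 introduces a family of row conditions containing the $B_\pi^R$-matrices and gives a sufficient condition for its members to be weakest. Sections 3 and 4 contain the two classifications. Section 5 is devoted to error bounds and ends with a numerical example.

We close this section with some notation. A *P-matrix* is a real square matrix whose principal minors are all positive. We put $N=\{1,\dots,n\}$, $e=(1,\dots,1)^T$ and $J=ee^T$, and $e_i$ is the $i$th row of the identity matrix $I$. For $S\subseteq N$, $S^c$ is its complement, $\chi_S$ is its indicator column vector, and $a(S)=\sum_{j\in S}a_j$ for a vector $a$. We call $S$ *proper* if $\emptyset\ne S\ne N$. Unless stated otherwise, $n\ge2$.

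## 2 Some basic results on row conditions

**Definition 1** Let $K_1,\dots,K_n$ be nonempty open sets of row vectors in $\mathbf R^n$, and let $K$ be the set of matrices whose $i$th row lies in $K_i$ for every $i$. We call $K$ a *row condition* if all its matrices have positive determinant. A row condition is

- a *P-condition* if all its matrices are P-matrices;
- *symmetric* if $PKP^T=K$ for every permutation matrix $P$;
- *weakest* if it is not strictly contained in another row condition.

The determinant is linear in each row. Hence, replacing every $K_i$ by the open convex cone of its positive linear combinations gives a row condition. If $K$ is a P-condition, we may then also replace each cone $K_i$ by $K_i+[0,\infty)e_i$, because the new terms in the determinant are nonnegative multiples of principal minors. Both enlargements preserve symmetry.

A vector $x$ is a *test vector* of $K$ for $S\subseteq N$ if, for every $A\in K$, the entries of $Ax$ are positive on $S$ and negative on $S^c$. The test vectors for a given $S$ form a convex cone. The following lemma is a standard separation argument, in the spirit of [3, 11].

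**Lemma 1** *Every row condition has a test vector for every $S\subseteq N$. Conversely, if a set of matrices has a test vector for every $S$, then all its matrices are nonsingular.*

*Proof* We may assume that the $K_i$ are convex cones. The rows of a matrix in $K$ are independent, so the open convex cone $\sum_{i\in S}K_i-\sum_{i\notin S}K_i$ does not contain $0$. Hence there is $x\ne0$ with $wx\ge0$ for every $w$ in it. Letting all summands but one tend to zero, we get $ax\ge0$ on $K_i$ for $i\in S$ and $ax\le0$ on $K_i$ for $i\notin S$. These inequalities are strict because $K_i$ is open.

For the converse, given $y\ne0$, let $x$ be a test vector for $\{i:y_i>0\}$. Then $y^TAx>0$, and so $y^TA\neq0$. □

**Definition 2** A *threshold function* is a real function $t$ on the proper subsets of $N$ with $t(S)+t(S^c)=1$. We denote by $B(t)$ the set of matrices $M=(m_{ij})$ whose row sums $R_i$ satisfy
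$$R_i>0,\qquad \sum_{j\in S}m_{ij}<t(S)R_i\quad\text{for all nonempty } S\subseteq N\setminus\{i\}, \tag{3}$$
for every $i$. The cone of rows defined by (3) for a fixed $i$ is denoted by $B_i(t)$.

The choice $t\equiv1/2$ gives the strictly diagonally dominant matrices with positive diagonal. If $\sum_j\pi_j=1$ and $t(S)=\pi(S)$, then (3) reduces to $R_i>0$ and $m_{ij}<\pi_jR_i$ for $j\ne i$. This is the definition of a $B_\pi^R$-matrix [13], and B-matrices are the case $\pi=e/n$. The definition in [13] also allows $0<\sum_j\pi_j<1$, but such a class is contained in one with sum $1$.

**Proposition 1** *For every threshold function $t$, the set $B(t)$ is a row condition, with test vectors*
$$x_N=e,\qquad x_\emptyset=-e,\qquad x_S=\chi_S-t(S)e\quad(S\text{ proper}). \tag{4}$$
*If $t\ge0$, then it is a P-condition.*

*Proof* Since $x_{S^c}=-x_S$, the inequalities (3) say exactly that the vectors (4) are test vectors. So all matrices in $B(t)$ are nonsingular. The set $B(t)$ is convex and contains $I+c(nI-J)$ for large $c>0$. This matrix has positive determinant, and hence so does every matrix in $B(t)$.

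In particular, $B_i(t)$ is nonempty and its closure is defined by the nonstrict form of (3). If $t\ge0$, this closure contains $e_i$. Replacing rows by the corresponding $e_i$, we see that all principal minors are nonnegative on $B(t)$. A vanishing minor can be made negative by an arbitrarily small perturbation. Since $B(t)$ is open, the principal minors are positive. □

**Lemma 2** *Let $U\subseteq N\setminus\{i\}$, and let $p\in\mathbf R^U$ satisfy $p(V)\le t(V)$ for all nonempty $V\subseteq U$. Then $p$ extends to a row of sum $1$ in the closure of $B_i(t)$.*

*Proof* Give a sufficiently large negative value to the entries outside $U\cup\{i\}$, and choose the $i$th entry so that the sum is $1$. □

We call $t$ *balanced* if, for every proper $S$, there is $p\in\mathbf R^S$ with $p(S)=t(S)$ and $p(V)\le t(V)$ for all nonempty $V\subseteq S$. The name is borrowed from totally balanced games [17].

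**Theorem 1** *If $t$ is a balanced threshold function, then $B(t)$ is a weakest row condition. It is a P-condition if and only if $t\ge0$. Different balanced threshold functions give different classes.*

*Proof* By Lemma 2, for every proper $S$ and every $i\notin S$, the closure of $B_i(t)$ contains a row $a$ with
$$a(N)=1,\qquad a(S)=t(S). \tag{5}$$
So $t(S)$ is the supremum of $a(S)/a(N)$ on $B_i(t)$, which proves the last assertion.

Let $K\supseteq B(t)$ be a row condition, and let $x$ be a test vector of $K$ for $S$. The closure of $B_i(t)$ contains $e_i-e_j$ for all $j\ne i$. Therefore $x_i=\max_jx_j$ for $i\in S$ and $x_i=\min_jx_j$ for $i\notin S$.

Matrices in $B(t)$ have positive row sums. So, if $S=N$, then $x$ is a positive multiple of $e$. If $S$ is proper, then $x$ is not constant, and it is a positive multiple of $\chi_S-\tau e$ for some $\tau$. Applying (5) to $S$ gives $t(S)\le\tau$, and applying it to $S^c$ gives $\tau\le t(S)$. Thus the vectors (4) are test vectors of $K$, which means that $K\subseteq B(t)$.

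If $B(t)$ is a P-condition, then the cones $B_i(t)+[0,\infty)e_i$ define a row condition containing it, which must coincide with $B(t)$. Hence $e_i$ lies in the closure of $B_i(t)$ for every $i$, that is, $t\ge0$. The converse is in Proposition 1. □

An additive function is balanced. So we recover Theorem 2 of [14], together with the following complement.

**Corollary 1** *Let $\sum_j\pi_j=1$, with components of any sign. The $B_\pi^R$-matrices, with $R>0$ arbitrary, form a weakest row condition. They are all P-matrices if and only if $\pi\ge0$.*

*Remark 1* If $t(S)/|S|\le t(V)/|V|$ whenever $\emptyset\neq V\subseteq S$, then $t$ is balanced, since we can take $p$ constant. This holds for every threshold function with $|t-1/2|\le1/(4n)$. So, without symmetry, the weakest P-conditions already contain a family with $2^{n-1}-1$ free parameters.

*Remark 2* A weakest row condition $K$ is maximal even among open convex sets of nonsingular matrices. Let $\Omega\supseteq K$ be such a set and let $A\in\Omega$. Then $\det(A+DA_0)>0$ for every $A_0\in K$ and every positive diagonal matrix $D$. Let $d_i\to0$ and $d_j\to\infty$ for $j\ne i$. We find that replacing the $i$th row of $A_0$ by the $i$th row $a$ of $A$ gives a nonnegative determinant. So $K_i$ can be replaced by $K_i+[0,\infty)a$, and by maximality $a\in\overline{K_i}$. Hence $\Omega\subseteq\overline K$, and so $\Omega=K$.

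## 3 The weakest symmetric row conditions

We identify a vector $t=(t_1,\dots,t_{n-1})$ satisfying $t_k+t_{n-k}=1$ with the threshold function $t(S)=t_{|S|}$. Let $T_n$ be the set of vectors satisfying (1).

**Theorem 2** *The set $T_n$ is a simplex of dimension $\lfloor(n-1)/2\rfloor$, and the following statements hold.*

*i) The classes $B(t)$, $t\in T_n$, are pairwise different symmetric P-conditions, and each of them is a weakest row condition. Every symmetric P-condition is contained in one of them.*

*ii) Every symmetric row condition is contained in a class $B(t)(aI+bJ)$ with $t\in T_n$ and $\det(aI+bJ)>0$. These classes are exactly the weakest row conditions that are symmetric.*

*Proof* We first describe $T_n$. Suppose that $t_k+t_{n-k}=1$ for all $k$, and put $g_k=t_k/k$. Then
$$g_j=\frac1n+\frac{n-j}{j}\Bigl(\frac1n-g_{n-j}\Bigr). \tag{6}$$
In particular, $g_{n/2}=1/n$ when $n$ is even. If $t\in T_n$, then (6) and $g_j\ge g_{n-j}$ for $j<n/2$ give
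$$\frac1n\ge g_{\lfloor n/2\rfloor+1}\ge\dots\ge g_{n-1}\ge0. \tag{7}$$
Conversely, suppose that (7) holds. For $j<n/2$, the two factors in the last term of (6) are nonnegative and nonincreasing in $j$, and so $t\in T_n$. Thus $T_n$ is affinely isomorphic to the simplex (7). Its elements are balanced by Remark 1, and the first sentence of i) follows from Theorem 1.

The remaining assertions rest on the following claim.

*Let $K$ be a symmetric row condition formed by convex cones, with $e_i\in\overline{K_i}$ for all $i$. Then $K\subseteq B(t)$ for some $t\in T_n$.*

Let $x$ be a test vector for $S$. Since $e_i\in\overline{K_i}$, it is nonnegative on $S$ and nonpositive on $S^c$. By symmetry, permuting $x$ gives a test vector for the permuted set. Averaging over the permutations that preserve $S$, we obtain a nonzero test vector $\alpha\chi_S-\beta\chi_{S^c}$ with $\alpha,\beta\ge0$.

Hence $e$ is a test vector for $N$, and there are numbers $\sigma_k\in[0,1]$ such that $\chi_S-\sigma_{|S|}e$ is a test vector for every proper $S$. Passing to complements, $\chi_S-(1-\sigma_{n-|S|})e$ is another one. Their average shows that $K\subseteq B(\tau)$, where
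$$\tau_k=\tfrac12(\sigma_k+1-\sigma_{n-k})\in[0,1],\qquad\tau_k+\tau_{n-k}=1.$$

For $k>n/2$, define $g_k=\min_{j\le k}\tau_j/j$. These numbers are nonnegative and nonincreasing, and
$$g_k\le\min\Bigl\{\frac{\tau_k}{k},\frac{\tau_{n-k}}{n-k}\Bigr\}\le\frac{\tau_k+\tau_{n-k}}{n}=\frac1n.$$
So they satisfy (7) and determine a point $t\in T_n$ with $t_k=kg_k$ for $k>n/2$.

It remains to check that $B(\tau)\subseteq B(t)$. For $k>n/2$ we have $t_k\le\tau_k$. Hence $t_k\ge\tau_k$ for $k\le n/2$, and for these sizes the inequalities of $B(\tau)$ imply those of $B(t)$. Now let $a\in B_i(\tau)$, $i\notin S$ and $|S|=k>n/2$. For $j\le k$, averaging (3) over the subsets of $S$ with $j$ elements gives $a(S)<(k/j)\tau_j\,a(N)$. Taking the best $j$, we get $a(S)<t_k\,a(N)$. The claim is proved.

A symmetric P-condition satisfies the hypotheses of the claim after the two enlargements that follow Definition 1. This completes the proof of i).

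For ii), enlarge $K$ to a product of convex cones, and average one of its matrices over all permutation similarities. The result is a matrix $A_0=aI+bJ\in K$, and so $\det A_0>0$. Since $A_0$ commutes with permutation matrices, $KA_0^{-1}$ is a symmetric row condition. It contains $I$, and the claim gives $K\subseteq B(t)A_0$. Finally, right multiplication by a matrix with positive determinant maps weakest row conditions to weakest row conditions. □

*Remark 3* For $c>-1/n$, a direct computation gives $B(t)(I+cJ)=B(t')$, where
$$t'_k-\frac kn=\frac{1}{1+cn}\Bigl(t_k-\frac kn\Bigr).$$
For $n=3$ and $n=4$, the simplex $T_n$ is a segment with the B-matrices at one end. Each of its other points gives the diagonally dominant class multiplied by some $I+cJ$. The next example shows that this description fails from order $5$ on.

*Example 1* Let $n\ge5$ and $t=(1,2/n,3/n,\dots,(n-2)/n,0)\in T_n$. A row with sum $R$ passes the test when

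- $R>0$ and each off-diagonal entry is less than $R$;
- any two off-diagonal entries add up to less than $2R/n$;
- the sum of all the off-diagonal entries is negative.

There are $\binom n2+2$ inequalities. The $\binom{n-1}2$ inequalities on pairs are irredundant: take two entries slightly greater than $R/n$, and make the other off-diagonal entries very negative. So the number of facets of $B_i(t)$ lies strictly between $n$ and $2^{n-1}$, which are the numbers for B-matrices and for diagonal dominance. No change of basis transforms this class into either of them.

## 4 Row conditions inherited by principal submatrices

**Definition 3** A *hereditary family* is a sequence $(K^{(n)})_{n\ge1}$ with two properties. Each $K^{(n)}$ is a weakest row condition of order $n$ and is symmetric. For $n\ge2$, all principal submatrices of order $n-1$ of matrices in $K^{(n)}$ belong to $K^{(n-1)}$.

Necessarily $K^{(1)}=(0,\infty)$, and every $K^{(n)}$ is a P-condition. By Theorem 2, for $n\ge2$ we have $K^{(n)}=B(t^{(n)})$ for a unique $t^{(n)}=(t_{n,1},\dots,t_{n,n-1})\in T_n$.

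**Definition 4** A probability measure $\nu$ on $(0,1)$ is *admissible* if it is the point mass $\delta_{1/2}$, or if it has a density $f$ such that $f(\theta)=f(1-\theta)$ and $s\mapsto f(\exp s)$ is log-concave on $(-\infty,0)$.

Equivalently, $\nu$ is symmetric about $1/2$ and the law of $\log\theta$ is log-concave.

**Theorem 3** *Formula (2) defines a bijection between the admissible measures and the hereditary families. The point mass gives the strictly diagonally dominant matrices with positive diagonal, and the uniform distribution gives the B-matrices.*

The proof uses two lemmas. The first one turns inheritance into an exact recurrence.

**Lemma 3** *Let $n\ge3$, $t\in T_n$ and $t'\in T_{n-1}$. All principal submatrices of order $n-1$ of matrices in $B(t)$ belong to $B(t')$ if and only if*
$$t'_k=(1-t'_k)\,t_k+t'_k\,t_{k+1},\qquad k=1,\dots,n-2. \tag{8}$$

*Proof* Throughout the proof, $i\ne j$, $S\subseteq N\setminus\{i,j\}$ and $|S|=k\ge1$.

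Assume (8), and let $a\in B_i(t)$ have sum $1$. After deleting $a_j$, the row sum is $1-a_j>1-t_1\ge0$. Moreover, by (3) and (8),
$$a(S)-t'_k(1-a_j)=(1-t'_k)\,a(S)+t'_k\,a(S\cup\{j\})-t'_k<0 .$$
So the shortened row satisfies the inequalities of $B(t')$.

Conversely, assume inheritance. Define $p$ on $S\cup\{j\}$ by giving the value $t_k/k$ to the entries in $S$ and putting $p_j=t_{k+1}-t_k$. Let $V\subseteq S$ have $l$ elements. By (1), $p(V)\le t_l$ if $l\ge1$. For every $l\geq 0$, also by (1),
$$p(V\cup\{j\})=t_{k+1}-(k-l)\frac{t_k}{k}\le(l+1)\frac{t_{k+1}}{k+1}\le t_{l+1}.$$
By Lemma 2, $p$ extends to a row of sum $1$ in the closure of $B_i(t)$. Deleting its $j$th entry and using inheritance, we get
$$t_k\le t'_k(1+t_k-t_{k+1}). \tag{9}$$
The same inequality with $n-1-k$ in place of $k$ reads
$$1-t_{k+1}\le(1-t'_k)(1+t_k-t_{k+1}). \tag{10}$$
The sum of (9) and (10) is an identity. So (9) is an equality, and this is (8). □

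The second lemma identifies the measures for which (2) satisfies (1). We use the following facts about log-concave measures, due to Borell [1]. A probability measure with a log-concave density is log-concave. A weak limit of log-concave probability measures is log-concave. A log-concave probability measure on the line is a point mass or has a log-concave density.

**Lemma 4** *Let $\nu$ be a probability measure on $[0,1]$ that is symmetric about $1/2$ and is not concentrated on $\{0,1\}$. Define $t^{(n)}$ by (2). Then $t^{(n)}\in T_n$ for all $n\ge2$ if and only if $\nu$ is admissible. If $\nu$ is admissible and not uniform, then $t_{n,k}/k$ is strictly decreasing in $k$ for every $n$.*

*Proof* We have $0<t_{n,k}<1$, and the symmetry of $\nu$ gives $t_{n,k}+t_{n,n-k}=1$. So only the monotonicity in (1) is in question. Put $r=n-1$ and
$$b_{r,k}(\theta)=\binom rk\theta^k(1-\theta)^{r-k},\qquad p_r(k)=\int b_{r,k}\,d\nu\qquad(0\le k\le r).$$
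For $1\le k\le r$, formula (2) gives
$$\frac{p_r(k)}{p_r(k-1)}=\frac{t_{n,k}/k}{t_{n,n-k}/(n-k)},\qquad c_{r,k}:=k\Bigl(\frac{p_r(k)}{p_r(k-1)}-1\Bigr)=\frac{n-k}{t_{n,n-k}}-n. \tag{11}$$
Thus $t_{n,k}/k$ is nonincreasing in $k$ if and only if $c_{r,k}$ is, and the same holds for strict decrease.

*Sufficiency.* For $\nu=\delta_{1/2}$ we have $t_{n,k}=1/2$. Otherwise, the density $f$ is unimodal and symmetric, hence bounded and of bounded variation. For $c\in\mathbf R$, consider the finite signed measure on $(0,1)$
$$d\mu_c=\theta\,df-cf\,d\theta=\theta^{c+1}\,d(\theta^{-c}f).$$
The function $\theta^{-c}f$ is log-concave in $\log\theta$, and therefore unimodal. So there is $\theta_0\in[0,1]$ such that $\mu_c\ge0$ on $(0,\theta_0)$ and $\mu_c\le0$ on $(\theta_0,1)$.

For $1\le k\le r$, the polynomial $b_{r+1,k}=\frac{r+1}{k}\,\theta\, b_{r,k-1}$ vanishes at $0$ and $1$. Its derivative is $(r+1)(b_{r,k-1}-b_{r,k})$. Integration by parts gives $\int\theta\, b_{r,k-1}\,df=k\,(p_r(k)-p_r(k-1))$, that is,
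$$\int b_{r,k-1}\,d\mu_c=(c_{r,k}-c)\,p_r(k-1). \tag{12}$$

We now use the variation diminishing argument of total positivity [12]. Fix $k<r$ and take $c=c_{r,k}$, so that the integral in (12) is zero.

If $\mu_c=0$, then $f$ is a multiple of $\theta^c$ on $(0,1)$, and by symmetry $\nu$ is uniform. In this case $t_{n,k}=k/n$.

If $\mu_c\neq0$, the vanishing of (12) shows that $0<\theta_0<1$ and that $\mu_c$ is not concentrated at $\theta_0$. The function $h=b_{r,k}/b_{r,k-1}$ is strictly increasing on $(0,1)$. By (12) for $k+1$,
$$(c_{r,k+1}-c_{r,k})\,p_r(k)=\int b_{r,k}\,d\mu_c=\int\bigl(h(\theta)-h(\theta_0)\bigr)b_{r,k-1}\,d\mu_c<0 .$$
This proves sufficiency and the last assertion.

*Necessity.* Suppose that $t^{(n)}\in T_n$ for all $n$. By the first identity in (11), the sequence $p_r(0),\dots,p_r(r)$ is log-concave. It is also symmetric and has sum $1$, so
$$\nu(\{0\})=\nu(\{1\})\le p_r(0)\le\frac1{r+1}.$$
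Hence $\nu$ has no atom at $0$ or $1$. Since $\max_kb_{r,k}(\theta)\to0$ for $0<\theta<1$, dominated convergence gives $\max_kp_r(k)\to0$.

Let $\varphi_r$ be the concave piecewise linear function on $[0,1]$ with $\varphi_r(k/r)=\log(r\,p_r(k))$. The integral of $\exp\varphi_r$ over $[(k-1)/r,k/r]$ lies between $p_r(k-1)$ and $p_r(k)$. By unimodality,
$$\sum_k|p_r(k)-p_r(k-1)|\le2\max_kp_r(k)\to0 .$$
By Bernstein's approximation theorem, the measures $\sum_kp_r(k)\delta_{k/r}$ converge weakly to $\nu$. It follows that the measures $\exp\varphi_r(\theta)\,d\theta$ also converge weakly to $\nu$. So $\nu$ is log-concave.

If $\nu$ is a point mass, it is $\delta_{1/2}$. Otherwise it has a bounded density $f$, which equals $\exp\varphi$ on an open interval $\Theta$ and vanishes outside it, with $\varphi$ concave.

Let $\theta\in\Theta$ and $k_r/r\to\theta$. The probability densities $(r+1)b_{r,k_r}$ concentrate at $\theta$, where $f$ is continuous, and so $(r+1)p_r(k_r)\to f(\theta)$. Therefore $\varphi_r\to\varphi$ pointwise on $\Theta$. For pointwise convergent concave functions, slopes at points tending to a differentiability point of the limit converge to its derivative [16, Theorem 24.5]. So, wherever $\varphi'(\theta)$ exists,
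$$r\log\frac{p_r(k_r)}{p_r(k_r-1)}\to\varphi'(\theta),\qquad\text{and hence}\qquad c_{r,k_r}\to\theta\varphi'(\theta).$$
Since $c_{r,k}$ is nonincreasing in $k$, the function $\theta\varphi'(\theta)$ is nonincreasing on its domain. Thus the locally Lipschitz function $s\mapsto\varphi(\exp s)$ is concave, and $\nu$ is admissible. □

*Proof of Theorem 3* Consider a hereditary family. We first show that $0<t_{n,k}<1$. If $t_{n,k}=0$, then (8) gives $t_{n+1,k}=0$, and so $t_{m,k}=0$ for all $m\ge n$. But (6) and (7) give $t_{m,k}\ge k/m$ for $m\ge2k$, a contradiction. The upper bound follows from $t_{n,k}+t_{n,n-k}=1$.

For integers $a,b\ge1$, put $F(a,b)=t_{a+b,a}$. Then (8) becomes
$$F(a,b)\bigl(1-F(a+1,b)\bigr)=\bigl(1-F(a,b)\bigr)F(a,b+1). \tag{13}$$
This is exactly the compatibility condition needed to define positive numbers $w(a,b)$ by
$$w(1,1)=1,\qquad w(a+1,b)=F(a,b)\,w(a,b),\qquad w(a,b+1)=\bigl(1-F(a,b)\bigr)w(a,b).$$
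They satisfy $w(a,b+1)=w(a,b)-w(a+1,b)$. So $(w(a,1))_{a\ge1}$ is completely monotone, which means that its iterated differences have alternating signs. By Hausdorff's theorem [7, Section VII.3], such a sequence with first term $1$ is the moment sequence of a unique probability measure $\nu$ on $[0,1]$. Taking differences,
$$w(a,b)=\int\theta^{a-1}(1-\theta)^{b-1}\,d\nu(\theta). \tag{14}$$
(This step is de Finetti's representation of exchangeable binary sequences.)

From $F(b,a)=1-F(a,b)$ we get $w(b,a)=w(a,b)$, and so $\nu$ is symmetric. It is not concentrated on $\{0,1\}$ because $w(2,2)>0$. The identity $F(a,b)=w(a+1,b)/w(a,b)$ is (2), and Lemma 4 shows that $\nu$ is admissible. The family determines the moments of any probability measure satisfying (2), so $\nu$ is unique.

Conversely, let $\nu$ be admissible. By Lemma 4, $t^{(n)}\in T_n$. By (14), both sides of (13) equal $w(a+1,b+1)/w(a,b)$, so (8) holds. Theorem 2 and Lemma 3 now show that the classes $B(t^{(n)})$, together with $K^{(1)}=(0,\infty)$, form a hereditary family. The two measures named in the statement give $t_{n,k}=1/2$ and $t_{n,k}=k/n$. □

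Each of the two classical families is singled out by one further property.

**Corollary 2** *Consider a hereditary family.*

*i) If it is not the family of B-matrices, then, for every $n\ge2$, each row cone of order $n$ has at least $2^{n-1}-1$ facets. For B-matrices the number is $n$.*

*ii) It is closed under Schur complements if and only if it is the family of strictly diagonally dominant matrices with positive diagonal.*

*Proof* i) By Lemma 4, $t_{n,k}/k$ is strictly decreasing. Let $S\subseteq N\setminus\{i\}$ have $k\ge1$ elements. Take a row of sum $1$ whose entries in $S$ are slightly greater than $t_{n,k}/k$ and whose other off-diagonal entries are very negative. It violates the inequality (3) for $S$ and no other one. So all $2^{n-1}-1$ of these inequalities are irredundant.

ii) Closure of the diagonally dominant family is well known [2]. Conversely, put $t=t^{(3)}$. For $L\ge1$, the rows $(t_1,t_2/2,t_2/2)$ and $(t_1,L,t_2-L)$ lie in the closures of $B_1(t)$ and $B_2(t)$, respectively. Elimination with the pivot $L$ turns the first row into $\bigl(1-\frac{t_2}{2L}\bigr)(t_1,t_2)$. The class of order $2$ is diagonal dominance, so continuity gives $t_2\le t_1$, that is, $t_2\le1/2$. By (2), $t_2=2\int\theta^2d\nu$. Since $\nu$ has mean $1/2$, its variance is zero. □

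*Example 2* The densities proportional to $\theta^\alpha(1-\theta)^\alpha$, $\alpha\ge0$, are admissible. They give $t_{n,k}=(k+\alpha)/(n+2\alpha)$, and join the B-matrices ($\alpha=0$) to diagonal dominance ($\alpha\to\infty$). Other admissible measures are the uniform distributions on $[\alpha,1-\alpha]$, $0<\alpha<1/2$, and the one with density $4\min\{\theta,1-\theta\}$. Symmetry and log-concavity of $f$ itself are not enough: for the density proportional to $\exp(-|\theta-1/2|)$, the function $\theta f'/f$ increases on $(0,1/2)$.

## 5 Error bounds for LCPs involving the classes $B(t)$

Given $M$ and $q$, the LCP consists of finding $x\ge0$ with $Mx+q\ge0$ and $x^T(Mx+q)=0$. If $M$ is a P-matrix and $x^*$ is the solution, then Theorem 2.3 of [4] states that, for every $x\in\mathbf R^n$,
$$\|x-x^*\|_\infty\le\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty\,\|\min(x,Mx+q)\|_\infty ,$$
where $M_D=I-D+DM$, $D=\operatorname{diag}(d)$, and the minimum is taken componentwise.

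For a threshold function with $0<t<1$ and a matrix $M\in B(t)$, define
$$\kappa_t=\max_S\frac{1-t(S)}{t(S)},\qquad \mu_t(M)=\min_i\,\min\Bigl\{R_i,\ \min_{\emptyset\ne S\not\ni i}\frac{t(S)R_i-\sum_{j\in S}m_{ij}}{\max\{t(S),1-t(S)\}}\Bigr\}.$$
Observe that $\kappa_t\ge1$ and $\mu_t(M)>0$.

**Theorem 4** *Let $t$ be a threshold function with $0<t<1$, and let $M\in B(t)$. Then*
$$\|M^{-1}\|_\infty\le\frac1{\mu_t(M)},\qquad\max_{d\in[0,1]^n}\|M_D^{-1}\|_\infty\le\max\Bigl\{\kappa_t,\frac1{\mu_t(M)}\Bigr\}. \tag{15}$$

*Proof* Let $x_S$ be given by (4). Put $\varepsilon_i=1$ for $i\in S$ and $\varepsilon_i=-1$ otherwise. By the definitions of $\mu_t(M)$ and $\kappa_t$, for all $S$ and $i$,
$$\varepsilon_i(Mx_S)_i\ge\mu_t(M)\|x_S\|_\infty,\qquad\varepsilon_i(x_S)_i\ge\kappa_t^{-1}\|x_S\|_\infty .$$
Given $y$, take $S=\{i:y_i>0\}$. Then
$$\|M^Ty\|_1\|x_S\|_\infty\ge y^TMx_S\ge\mu_t(M)\,\|y\|_1\|x_S\|_\infty .$$
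Since $\|M^{-1}\|_\infty=\|M^{-T}\|_1$, the first bound follows. The $i$th row of $M_D$ is a convex combination of $e_i$ and the $i$th row of $M$. So the same argument applies to $M_D$, with $\min\{\mu_t(M),\kappa_t^{-1}\}$ in place of $\mu_t(M)$. □

*Remark 4* For $t\equiv1/2$, the first bound in (15) is Varah's bound [18]. Now let $M$ be a $B_\pi^R$-matrix with $\pi>0$ and $\sum_j\pi_j\le1$. Following [14], put $\gamma_i=\max_{j\ne i}\{0,m_{ij}/\pi_j\}$ and $\beta=\min_i\{R_i-\gamma_i\sum_j\pi_j\}>0$. Theorem 6 of [14] gives the error constant
$$\frac{\max_j(1/\pi_j-1)}{\min\{1,\beta\}} .$$
Take $t(S)=\pi(S)/\pi(N)$. Then $\kappa_t\le\max_j(1/\pi_j-1)$, and $t(S)R_i-\sum_{j\in S}m_{ij}\ge t(S)\beta$ for $i\notin S$. So $\mu_t(M)\ge\beta/\kappa_t$, and the second bound in (15) is never larger than that constant.

Proposition 1 of [14] recognizes $B_\pi^R$-matrices with $\pi\ge0$ without knowing $\pi$. Theorem 2 allows us to do the same for all symmetric P-conditions at once. If the row sums of $M$ are positive, let $s_{ik}$ be the sum of the $k$ largest off-diagonal entries of row $i$, and put
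$$\rho_k=\max\Bigl\{0,\ \max_i\frac{s_{ik}}{R_i}\Bigr\},\qquad k=1,\dots,n-1.$$

**Corollary 3** *A matrix $M$ belongs to some symmetric P-condition if and only if its row sums are positive and*
$$\rho_k+\rho_{n-k}<1,\qquad k=1,\dots,n-1. \tag{16}$$
*In this case, (15) holds with $t_k=(1+\rho_k-\rho_{n-k})/2$. The test and the bounds can be computed with $O(n^2\log n)$ arithmetic operations and comparisons.*

*Proof* If $M$ belongs to a symmetric P-condition, then $M\in B(t)$ for some $t\in T_n$, by Theorem 2. So its row sums are positive and $\rho_k\le t_k$, with strict inequality when $t_k>0$. Since $t_k+t_{n-k}=1$, we get (16).

Conversely, under (16) the stated thresholds satisfy $t_k+t_{n-k}=1$ and $\rho_k<t_k<1$. So $M\in B(t)$, which is a symmetric P-condition by Proposition 1, and Theorem 4 applies. Among the sets $S$ of size $k$, the minimum in $\mu_t(M)$ is attained at the $k$ largest off-diagonal entries. Hence it suffices to sort each row. □

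*Example 3* Consider the matrix
$$M=\begin{pmatrix}12&8&0&0&0\\4&14&4&3&-5\\4&-5&14&4&3\\4&3&-5&14&4\\4&4&3&-5&14\end{pmatrix},$$
whose row sums are all equal to $20$. It is not a $B_\pi^R$-matrix for any $\pi$, because the largest off-diagonal entries of its columns add up to $24>20$. No positive column scaling makes it strictly diagonally dominant, because its comparison matrix maps $(2/3,1,1,1,1)^T$ to a nonpositive vector. Table 1 shows that it satisfies (16).

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\rho_k$ | 2/5 | 2/5 | 11/20 | 2/5 |
| $t_k$ | 1/2 | 17/40 | 23/40 | 1/2 |
| $\min_i(t_kR_i-s_{ik})/\max\{t_k,1-t_k\}$ | 4 | 20/23 | 20/23 | 4 |

**Table 1** The test of Corollary 3 for the matrix of Example 3.

So $M$ is a P-matrix, with $\mu_t(M)=20/23$ and $\kappa_t=23/17$. Since $D=0$ gives $M_D=I$, we conclude that
$$1\le\max_{d\in[0,1]^5}\|M_D^{-1}\|_\infty\le\frac{23}{17}<1.36 .$$
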